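# On the Number of Linear Regions in Trained Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network with $N$ neurons in $L$ hidden layers can cut a $k$-dimensional slice of its input space into order $N^{kL}$ linear regions. Random networks have about $N^k$, and Hanin and Rolnick observed that training hardly changes this number. We prove that this scaling persists during training, at every fixed depth and for widths at most proportional to the input dimension. The main step is a theorem about fixed networks: if the spectral norms are bounded and few neurons have a small input gradient, then a random slice meets at most $N^{k+o(1)}$ regions on average. These conditions hold simultaneously for all parameters in a neighborhood of a Gaussian initialization that is large enough for feature learning. In that neighborhood the count is $N^{k+o(1)}$, and the local complexity, defined without parameter noise, is $\Theta(N)$. The result covers gradient flow and clipped SGD over bounded time horizons, and Langevin training at all times.

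## 1 Introduction

The number of linear pieces of a ReLU network is a basic measure of its complexity. It is well understood in the worst case and at initialization, but much less so after training. With $\phi(t)=\max(t,0)$, we consider networks with hidden pre-activations

$$\mathbf z_1(x)=W_1x+b_1,\qquad \mathbf z_l(x)=W_l\,\phi(\mathbf z_{l-1}(x))+b_l\quad(2\le l\le L),\qquad x\in\mathbb R^d,$$

followed by an affine output layer. We write $\theta=(W_l,b_l)_l$ and let $N\ge3$ be the number of hidden neurons.

### 1.1 Motivation

At fixed depth, the largest possible number of regions on a $k$-plane has order $N^{kL}$ (Montúfar et al., 2014; Raghu et al., 2017). Hanin and Rolnick (2019a,b) measured about $N$ regions on lines and about $N^2/2$ on planes, both before and after training.

Their explanation averages over the biases, and requires a bounded conditional density for the biases given the other parameters. As they point out, training need not preserve this. The local complexity of Patel and Montúfar (2025) obtains such a density by adding noise to the biases, and their upper bounds diverge as the noise vanishes. Neither approach bounds the regions of the one network that an optimizer returns.

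***Question 1:** Which property of a single network prevents its regions from multiplying from layer to layer?*

Patel and Montúfar also pose the analysis of local complexity during training as an open problem. One obstacle is that region counts are unstable, since arbitrarily small oscillations create new regions.

***Question 2:** Does the number of regions keep its initial order of growth during training, including outside the kernel regime?*

### 1.2 Contributions

- In Section 4 we bound the sum of the squared slopes at all switching points of a network in terms of weight norms. The width enters only through a logarithm.
- In Section 5 we answer Question 1. Bounded spectral norms and few *flat* neurons reduce the exponent from $kL$ to $k+o(1)$, for arbitrary biases.
- In Section 6 we answer Question 2 for high-dimensional inputs, with matching lower bounds. The result is uniform over the parameters, so it does not depend on the loss, the labels or the sample size.

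## 2 Related Works

Extremal region counts were studied by Montúfar et al. (2014), Telgarsky (2016), Raghu et al. (2017) and Serra et al. (2018). Zhu et al. (2020) compute upper bounds near a given input.

The closest works are those of Hanin and Rolnick (2019a,b) and Patel and Montúfar (2025). Expected counts for other activations appear in Tseran and Montúfar (2021) and Goujon et al. (2024). Özkan and Hirsch (2026) find the leading term of the expected boundary volume at initialization, and study trained networks empirically. Shevchenko et al. (2022) and Liang et al. (2026) analyze the kinks selected by noisy SGD in shallow networks. For deep networks trained without parameter noise, we know of no earlier general bound on exact region counts below the worst-case order.

Weight norms have been related to sums of absolute slope changes (Savarese et al., 2019; see also Nakhleh and Nowak, 2026). We use squared slopes, which are suited to spectral norms.

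Several of our tools are borrowed. Bourdaud et al. (2006) showed that maps such as $f\mapsto|f|$ act boundedly on functions whose derivative has bounded $p$-variation, and Lemma 8 is an explicit version of this. Lemma 9 uses the Rademacher–Menshov dyadic decomposition, as applied to square variation by Lewko and Lewko (2012). Measuring Gaussian surface area with random circles follows Kane (2011). The comparison of measures in Corollary 6(c) is taken from Harel et al. (2025).

## 3 The Local Complexity of a Fixed Network

Let $z_j$ be the pre-activation of neuron $j$. The neuron is *active* at $x$ if $z_j(x)>0$. An *activation region* is a nonempty set of all inputs with a given set of active neurons. Regions are convex and the network is affine on each, so upper bounds on their number also apply to linear regions.

Let $\mathcal B_\theta$ be the union of the boundaries of the regions. Let $Z_j$ be the union of the facets across which neuron $j$ changes state. Then $\mathcal B_\theta=\bigcup_jZ_j$ up to a set of codimension two.

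We write $\nabla z_j(x)$ for the gradient given by backpropagation. For $j$ in layer $l$, it is a row of $W_lD_{l-1}(x)W_{l-1}\cdots D_1(x)W_1$, where the diagonal $0/1$ matrix $D_i(x)$ marks the active neurons of layer $i$.

Let $\mu$ be a probability measure on $\mathbb R^d$, such as the empirical measure of a dataset. Let $p_s$ be the density of $\mu*\mathcal N(0,s^2I_d)$.

**Definition 1 (Local complexity and slice count).** The *local complexity* is

$$\mathbf{LC}=\int_{\mathcal B_\theta}p_s\,d\mathrm{vol}_{d-1}.$$

The *slice count* $\mathbf R_k$ is the expected number of activation regions that meet $\{x+Ut:t\in\mathbb R^k,\ |t|\le1\}$. Here $x\sim p_s$, and the independent matrix $U\in\mathbb R^{d\times k}$ has i.i.d. $\mathcal N(0,s^2)$ entries.

The parameters are fixed in both definitions, and every region counts, however small. The quantity of Patel and Montúfar averages $\mathbf{LC}$ over bias noise and omits facets that are invisible at the output. For constant $s$ our slices have radius of order $\sqrt d$, the norm of a standardized data point.

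## 4 Connections to the Norm and Rank of the Weights

We write $\|\cdot\|$ for the spectral norm. Along a line, a *switch* of neuron $j$ is an endpoint of a maximal interval on which $j$ is active. Slopes at switches, and gradients on $Z_j$, are taken on the active side. The following is proved in Appendix A.2.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every network and every layer $l$, with $\Gamma_l=(CL\log N)^{2l-2}\prod_{i=2}^l\|W_i\|^2$.*

*(a) On every line $t\mapsto x+tu$,*

$$\sum_{j\in\text{layer }l}\ \sum_{\text{switches of }j}\Big(\frac{d}{dt}z_j(x+tu)\Big)^2\le8\,\Gamma_l\,|W_1u|^2 .$$

*(b) For every $\mu$ and $s>0$,*

$$\sum_{j\in\text{layer }l}\int_{Z_j}|\nabla z_j|^2\,p_s\,d\mathrm{vol}_{d-1}\le \frac Cs\,\Gamma_l\,\|W_1\|_F^2 .$$

Suppose the depth and the spectral norms are bounded. Up to logarithms, the boundaries with gradient at least $a$ then contribute $O(\operatorname{rank}(W_1)/(sa^2))$ to $\mathbf{LC}$. So low rank forces few steep boundaries, and no parameter noise is needed for this.

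## 5 Networks with Few Flat Neurons Have Few Regions

Theorem 2 does not control boundaries with a small gradient. This suggests the following condition.

**Definition 3 (Flat neuron).** Given $K\ge1$, neuron $j$ is *flat at $x$* if $|\nabla z_j(x)|<1/K$.

**Theorem 4.** *For all $k,L\ge1$ and $\epsilon>0$ there is $C=C(k,L,\epsilon)$ with the following property. Let $K\ge1$, let $\|W_l\|\le K$ for all $l$, and let $1\le r\le N$. Suppose that for each $\sigma\in[s,2s]$, the probability that more than $r$ neurons are flat at $x\sim p_\sigma$ is at most $\eta$. Then*

$$\mathbf R_k\le C K^C\,N^{k+\epsilon}\,r^{k(L-1)}+CN^{k(L+3)+1}\eta .$$

*The bound for $k=1$ also holds for $s\cdot\mathbf{LC}$.*

The proof is in Appendices A.3 and A.4. As $r$ goes from $1$ to $N$, the exponent passes from the average-case value $k$ to the worst-case value $kL$. Both endpoints are attained, by Theorem 5 and Proposition 7. In our application $r$ is constant and $\eta$ is exponentially small in $N$.

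The main task is to show that few neurons are close to their thresholds at the same time. Near a typical input, most neurons keep their state and can be frozen. The argument behind Theorem 2, applied to the remaining neurons, bounds the expected number that stay close at a finer scale. Gaussian concentration turns this into a high-probability bound, and we repeat until the scale is about $r/N$.

## 6 Linear Regions Throughout Training

### 6.1 A Uniform Bound Around the Initialization

Let all hidden layers have width $n$, so that $N=nL$. Let $G=(G_1,\dots,G_L)$ be a He initialization: the entries are independent, with law $\mathcal N(0,2/d)$ in $G_1$ and $\mathcal N(0,2/n)$ in the later layers. Let $\Theta(G;\rho,c)$ be the set of parameters such that, for every $l$,

$$W_l=G_l+E_l+F_l,\qquad \|E_l\|\le c,\qquad\|F_l\|_F\le\rho,\qquad |b_l|\le\rho\sqrt n .$$

**Theorem 5.** *Fix $k,L\ge1$ and $\kappa,\rho,A,B,s,\epsilon>0$. There are $c,C,n_0>0$ such that, whenever $n_0\le n\le\kappa d$, the following holds with probability at least $1-e^{-An}$ over $G$. For every $\theta\in\Theta(G;\rho,c)$ and every $\mu$ supported in $\{x:|W_1x|\le B\sqrt n\}$,*

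$$cN\le\mathbf{LC}\le CN,\qquad cN^k\le\mathbf R_k\le CN^{k+\epsilon}.\tag{1}$$

*On the same event, the norms $\|W_l\|$ are bounded in terms of $\kappa,\rho,A$ alone.*

The proof is in Appendix A.5. The radius $\rho$ can be any constant. Hidden representations have norm of order $\sqrt n$, so a rank-one $F_l$ can move all pre-activations by order one. This is the size of update associated with feature learning (Yang et al., 2023).

### 6.2 Linking the Bound to Optimization

**Corollary 6.** *Let $d/\kappa\le n\le\kappa d$ with $n$ large, and let $\mu$ be supported in the ball of radius $B\sqrt d$ about the origin. Start the hidden weights at $G$. In each case below, (1) holds with probability at least $1-e^{-n}$, with constants that may also depend on $T,\lambda,\beta$.*

*(a) Gradient flow. The biases start at zero, and a loss $\mathcal L\ge0$ satisfies $\frac d{dt}\mathcal L(\theta_t)=-|\dot\theta_t|^2$. Then (1) holds simultaneously for all $t\le T/\mathcal L(\theta_0)$.*

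*(b) Clipped SGD with weight decay. The biases start at zero, and $\theta_{t+1}=(1-\lambda h_t)\theta_t-h_tg_t$, where $\lambda,h_t\ge0$, $\lambda h_t\le\frac12$, and the $g_t$ are arbitrary vectors of norm at most $1$. Then (1) holds as long as $\sum_{i<t}h_i\le T$.*

*(c) Langevin training. Let $P_0$ be the law of the initialization, with independent $\mathcal N(0,1)$ biases, and let $0\le\mathcal L\le1$. Let $\theta_t$ be a Markov process started from $P_0$ with invariant law proportional to $e^{-\beta n\mathcal L}P_0$. Then (1) holds at each $t\ge0$, with constants independent of $t$.*

The inverse temperature $\beta n$ in (c) is the mean-field scaling. The lower bound in (1) constrains the late drop in local complexity reported by Humayun et al. (2024). In these regimes, $\mathbf{LC}$ at a fixed scale $s$ can fall by at most a factor independent of the width.

### 6.3 The Role of the Assumptions

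**Proposition 7.** *Let $\mu=\delta_0$ and $s=1$.*

*(a) For $d\ge k$ and $N\ge kL$, some network with at most $N$ neurons and all $\|W_l\|\le1$ has $\mathbf R_k\ge c(k,L)N^{kL}$.*

*(b) Some network with $N=2L$, $K=2$ and almost surely no flat neurons has $\mathbf R_1\ge c\,2^L$, with $c>0$ absolute.*

*(c) For $d=1$, with probability tending to one as $n\to\infty$, the set $\Theta(G;\rho,0)$ contains a network with $\mathbf R_1\ge c(\rho,L)\,n^{L/2}$.*

Thus flat neurons cannot be ignored, and the constant in Theorem 4 must grow with the depth. Theorem 5 fails without a relation between width and dimension.

## 7 Conclusions and Future Work

**Summary.** A small number of regions does not require random parameters. It follows from two properties of a single network: bounded spectral norms and few flat neurons. In high dimension, both hold throughout every bounded neighborhood of a Gaussian initialization.

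**Limitations and future research.** We determine the growth in $N$ at fixed depth. The constants in Theorem 5 deteriorate very quickly with $L$, so we do not obtain the depth-independent constant that experiments suggest. For $k\ge2$ we do not know whether the factor $N^\epsilon$ can be removed. Our slices have random directions, and our lower bounds concern activation regions. We do not cover updates whose spectral norm grows with $n$, or the late phase in which weight decay has erased the initialization.

## A Main Theoretical Results

### A.1 Notation and Setup

We use three standard Gaussian estimates (see Vershynin, 2018).

- *Concentration.* If $f$ is $K$-Lipschitz and $\xi$ is standard Gaussian, then $\mathbb P(f(\xi)-\mathbb Ef(\xi)\ge u)\le e^{-u^2/2K^2}$.
- *Norms.* A standard Gaussian $m\times m'$ matrix has norm at most $\sqrt m+\sqrt{m'}+u$ with probability at least $1-e^{-u^2/2}$.
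- *Hanson–Wright.* If $g\sim\mathcal N(0,\frac2mI_m)$ and $\|Q\|\le K$, then $\mathbb P(|g^\top Qg-\frac2m\operatorname{tr}Q|>u)\le2e^{-c(u,K)m}$.

If all $\|W_l\|\le K$ with $K\ge1$, then each $\mathbf z_l$ is $K^L$-Lipschitz. The vector $z\in\mathbb R^N$ of all pre-activations is $\sqrt LK^L$-Lipschitz.

**Crude counting.** If all but $M$ neurons keep their state on a subset of a $k$-plane, then this subset meets at most $(M+1)^{kL}$ regions. Indeed, once the states of the earlier layers are fixed, the remaining neurons of a layer are at most $M$ affine functions on $\mathbb R^k$. They produce at most $\sum_{i\le k}\binom Mi\le(M+1)^k$ patterns.

**Test curves.** A *test curve* $\gamma$ is either a segment $\tau\mapsto x+\tau u$ or an arc

$$\gamma(\tau)=y+\sigma\big(\sqrt{1-\tau^2}\,\xi+\tau\xi'\big),\qquad0\le\tau\le\tfrac12 .$$

An affine function of $\gamma$ has a bounded monotone derivative. It either vanishes identically or has at most two zeros. Hence an interval on which all but $M$ neurons keep their state is cut into at most $(2M+1)^L$ open *pieces* with constant pattern.

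In a *random arc*, $\xi$ and $\xi'$ are independent standard Gaussians. Given $y$, the vectors $\gamma(\tau)\sim\mathcal N(y,\sigma^2I)$ and $\gamma'(\tau)\sim\mathcal N(0,\frac{\sigma^2}{1-\tau^2}I)$ are then independent.

Take $y\sim\mu$ and $\sigma=s$, and let $\Sigma$ be a Borel subset of a hyperplane with unit normal $\nu$. Given $y$, the process $\langle\nu,\gamma\rangle$ is independent of the other coordinates. Rice's formula for this process gives

$$\mathbb E\sum_{\tau:\gamma(\tau)\in\Sigma}|\langle\nu,\gamma'(\tau)\rangle|^q=c_q\,s^{q+1}\int_\Sigma p_s\,d\mathrm{vol}_{d-1},\qquad q\in\{0,2\},\tag{2}$$

where $c_q=\mathbb E|\mathcal N(0,1)|^{q+1}\int_0^{1/2}(1-\tau^2)^{-(q+1)/2}d\tau$. Almost surely, the arc meets $\mathcal B_\theta$ only transversally and in the relative interiors of facets.

### A.2 Proof of Theorem 2

Fix a test curve cut into $P$ pieces. Let $\mathcal F$ be the vector space of continuous functions that are affine in $\gamma$ on each piece. For a function $g$ defined on the pieces, put

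$$\|g\|_V^2=\sup_{\tau_0<\dots<\tau_m}\Big[g(\tau_0)^2+\sum_{i=1}^m\big(g(\tau_i)-g(\tau_{i-1})\big)^2+g(\tau_m)^2\Big].$$

Thus $\|g\|_V$ is the $2$-variation of $g$ extended by zero. It is a norm, and $2\sup g^2\le\|g\|_V^2$.

**Lemma 8.** *Let $f\in\mathcal F$.*

*(a) $\|\phi(f)'\|_V^2\le10\|f'\|_V^2$.*

*(b) For every $a$, the squared one-sided slopes of $f$ at the endpoints of the components of $\{f>a\}$ sum to at most $4\|f'\|_V^2$.*

*(c) For every $\delta>0$, $\int\mathbf 1_{\{|f|\le\delta\}}|f'|^3\le8\delta\|f'\|_V^2$.*

*Proof.* Let $g=f'$, and let $I$ run over the components of $\{f>a\}$. Let $v_I$ be the supremum of the sums of squared increments of $g$ within $I$. Concatenating partitions gives $\sum_Iv_I\le\|g\|_V^2$.

For all but at most two components, $f=a$ at both ends. Then $g$ takes both signs in $I$, so $\sup_Ig^2\le v_I$. Therefore

$$\sum_I\sup_Ig^2\le\sum_Iv_I+2\sup g^2\le2\|g\|_V^2,$$

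which gives (b).

For $a=0$ we have $\phi(f)'=\sum_Ig\mathbf 1_I$, and any increment of this sum involves at most two summands. Hence

$$\|\phi(f)'\|_V^2\le2\sum_I\|g\mathbf 1_I\|_V^2\le2\sum_I\big(v_I+2\sup_Ig^2\big)\le10\|g\|_V^2 .$$

By the area formula, the integral in (c) equals $\int_{-\delta}^\delta\sum_{f(\tau)=a}f'(\tau)^2\,da$. So (c) follows from (b). ∎

**Lemma 9.** *For a vector $f=(f_i)$ of functions in $\mathcal F$ and a matrix $W$,*

$$\sum_j\|(Wf)_j'\|_V^2\le C\log^2(2P)\,\|W\|^2\sum_i\|f_i'\|_V^2 .$$

*Proof.* Let $q$ be minimal with $2^q\ge2P+1$. Let $g$ be the derivative of a function in $\mathcal F$. Form the sequence $y_0,\dots,y_{2^q}$ consisting of a zero, the $2P$ one-sided limits of $g$ at the ends of the pieces, and further zeros.

Then $\|g\|_V^2$ is the largest sum of squared increments along a subsequence of $y$. Indeed, $g$ is monotone on each piece, so the values sampled in a piece range over a simplex of monotone sequences. The sum is convex in these values, and the vertices of the simplex use only the two limits.

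Let $|g|_H^2=\sum(y_b-y_a)^2$, summed over all dyadic intervals $[a,b]\subseteq[0,2^q]$ with integer endpoints. Each of the $q+1$ scales is a partition, so $|g|_H^2\le(q+1)\|g\|_V^2$.

Conversely, every integer interval is a union of at most $2(q+1)$ non-overlapping dyadic intervals, and non-overlapping intervals use distinct ones. By Cauchy–Schwarz, $\|g\|_V^2\le2(q+1)|g|_H^2$.

Since $|\cdot|_H$ is Hilbertian, $\sum_j|(Wf)_j'|_H^2\le\|W\|^2\sum_i|f_i'|_H^2$. Combining the three inequalities proves the lemma. ∎

*Proof of Theorem 2.* Cut $\gamma$ into $P\le(2N+1)^L$ pieces with constant pattern. Alternating Lemmas 8(a) and 9 gives

$$\sum_{j\in\text{layer }l}\|(z_j\circ\gamma)'\|_V^2\le\Gamma_l\sum_i\|(W_1\gamma')_i\|_V^2 .\tag{3}$$

A monotone $g$ satisfies $\|g\|_V^2\le6\sup g^2$. So for any matrix $Q$,

$$\sum_i\|(Q\gamma')_i\|_V^2\le\begin{cases}2|Qu|^2&\text{on a segment},\\ 12\sigma^2\big(|Q\xi|^2+|Q\xi'|^2\big)&\text{on an arc}.\end{cases}\tag{4}$$

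Part (a) follows from (3), (4) and Lemma 8(b), applied to a segment that contains all switches. On a random arc, the same estimates bound the expected sum of squared slopes by $96\,\Gamma_ls^2\|W_1\|_F^2$. On $Z_j$ the gradient $\nabla z_j$ is normal to the facet, so (2) with $q=2$ gives (b). ∎

### A.3 Few Neurons Are Close to Their Thresholds

We now work under the assumptions of Theorem 4. Dividing inputs and biases by $s$ preserves patterns and gradients, so we take $s=1$. Fix integers $m\ge4kL/\epsilon$ and $A=6k+kL$.

The symbol $\Lambda$ denotes a quantity $C(K\log N)^C$, where $C=C(k,L,\epsilon)$ may change from line to line. Put

$$X(x,\delta)=\#\{j:|z_j(x)|\le\delta\}.$$

In both lemmas below, $x\sim p_{s'}$ for some $s'\in[1,2]$.

**Lemma 10.** *Let $b=K^L\sqrt{2(A+2)\log N}$, $0<\sigma\le1$ and $\lambda\ge1$. With probability at least $1-3N^{-A}-N\eta$,*

$$X(x,\sigma/\lambda)\le\Lambda\big(X(x,3b\sigma)/\lambda+r+\lambda^2\big).$$

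*Proof.* Write $x=y+\sigma\xi$ with $\xi$ standard Gaussian and independent of $y$. Let $\eta(y)$ be the conditional probability that more than $r$ neurons are flat at $x$. By Markov's inequality, $N\eta(y)\le1$ except with probability $N\eta$. Fix such a $y$. All expectations below are conditional on it.

*Step 1: freezing.* Let $\bar z_j=\mathbb Ez_j(x)$ and $\mathcal U=\{j:|\bar z_j|\le2b\sigma\}$. By concentration, the event

$$\mathcal S=\{|z_j(x)-\bar z_j|\le b\sigma\text{ for all }j\}$$

fails with probability at most $2N^{-A-1}$. On $\mathcal S$ we have $|\mathcal U|\le X(x,3b\sigma)$. Also on $\mathcal S$, each $j\notin\mathcal U$ has $|z_j(x)|>b\sigma$, with the sign of $\bar z_j$.

Define a *frozen network* as follows. For $j\notin\mathcal U$, replace the activation by the identity if $\bar z_j>0$ and by zero otherwise. Call its pre-activations $\tilde z_j$. By induction over the layers, $\tilde z_j(x)=z_j(x)$ and $\nabla\tilde z_j(x)=\nabla z_j(x)$ on $\mathcal S$.

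*Step 2: the mean.* Let $\mathcal U_l$ be the part of $\mathcal U$ in layer $l$. Eliminating the frozen neurons gives

$$\tilde z_{\mathcal U_l}(x)=Q_lx+c_l+\sum_{i<l}Q_{li}\,\phi(\tilde z_{\mathcal U_i}(x)).$$

Each matrix here is a product of weight matrices and coordinate projections, so its norm is at most $K^L$. In particular, $\|Q_l\|_F^2\le K^{2L}|\mathcal U_l|$.

Let $\gamma$ be a random arc with center $y$ and scale $\sigma$. Apply Lemmas 8(a) and 9 and the triangle inequality layer by layer, and then (4). This gives

$$\mathbb E\sum_{j\in\mathcal U}\|(\tilde z_j\circ\gamma)'\|_V^2\le\Lambda\sigma^2\sum_l\|Q_l\|_F^2\le\Lambda\sigma^2|\mathcal U|.$$

For each $\tau$, the point $\gamma(\tau)$ has the law of $x$. Given this point, $(\tilde z_j\circ\gamma)'(\tau)$ is a centered Gaussian with standard deviation at least $\sigma|\nabla\tilde z_j(\gamma(\tau))|$. Taking expectations in Lemma 8(c) therefore gives, for every $\delta>0$,

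$$\mathbb E\sum_{j\in\mathcal U}\mathbf 1_{\{|\tilde z_j(x)|\le\delta\}}|\nabla\tilde z_j(x)|^3\le\Lambda|\mathcal U|\,\delta/\sigma .$$

Take $\delta=2\sigma/\lambda\le b\sigma$. On $\mathcal S$, every neuron counted by $X(x,\delta)$ lies in $\mathcal U$. It is either flat or contributes at least $K^{-3}$ to the sum. Thus

$$\mathbb EX(x,2\sigma/\lambda)\le\Lambda|\mathcal U|/\lambda+r+N\eta(y)+N\,\mathbb P(\mathcal S^c)\le\Lambda|\mathcal U|/\lambda+r+3 .$$

*Step 3: concentration.* Let $\psi(u)=\min\{1,\phi(2-|u|)\}$ and $Y=\big(\sum_j\psi(\lambda z_j(x)/\sigma)^2\big)^{1/2}$. Then

$$X(x,\sigma/\lambda)\le Y^2\le X(x,2\sigma/\lambda),$$

and $Y$ is $\sqrt LK^L\lambda$-Lipschitz in $\xi$. With probability at least $1-N^{-A}$ we have $Y\le\mathbb EY+\Lambda\lambda$, and so

$$X(x,\sigma/\lambda)\le2\,\mathbb EX(x,2\sigma/\lambda)+\Lambda\lambda^2 .$$

Combine this with Step 2 and the bound $|\mathcal U|\le X(x,3b\sigma)$ on $\mathcal S$. ∎

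**Lemma 11.** *With probability at least $1-m(3N^{-A}+N\eta)$,*

$$X\big(x,r/(\Lambda N)\big)\le\Lambda rN^{2/m}.$$

*Proof.* Let $\lambda=(N/r)^{1/m}$ and $\delta_i=(3b\lambda)^{-i}$. Apply Lemma 10 with $\sigma=\delta_i/(3b)$ for $0\le i<m$, and take a union bound. Since $X(x,\delta_0)\le N$, induction gives

$$X(x,\delta_i)\le(2\Lambda)^i\big(N\lambda^{-i}+r+\lambda^2\big).$$

Take $i=m$. Then $\delta_m=r/((3b)^mN)$, $N\lambda^{-m}=r$ and $\lambda^2\le N^{2/m}$. ∎

### A.4 Proof of Theorem 4

Fix a sufficiently large $\Lambda_0\ge2$ of the form $C(K\log N)^C$. We may assume $N\ge\Lambda_0^4$, since otherwise crude counting already gives the bound $\Lambda$. Put

$$\delta=\frac r{\Lambda_0N},\qquad M=\lceil\Lambda_0rN^{2/m}\rceil .$$

*Step 1: three properties of the slice.* We claim that, except with probability $CN^{6k-A}+CN^{3k+1}\eta$, the following hold for all $t,t'$ in the unit ball.

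1. The map $t\mapsto z(x+Ut)$ is $\Lambda_0\sqrt N$-Lipschitz.
2. $X(x+Ut,\delta)\le M$.
3. If $|t|=|t'|$ and $|t-t'|\le\delta/\Lambda_0$, then $|z_j(x+Ut)-z_j(x+Ut')|\le\delta/4$ for all $j$.

Property 1 follows from concentration, since $\|W_1U\|_F$ is $K$-Lipschitz in $U$ and has second moment at most $kK^2N$. On this event, moving $t$ by $N^{-3}$ moves $z$ by at most $\delta/16$.

For property 2, note that $x+Ut\sim p_{s'}$ with $s'=\sqrt{1+|t|^2}$. Lemma 11 gives $X(x+Ut,2\delta)\le M$ on an $N^{-3}$-net of size $CN^{3k}$. Property 1 then gives the claim on the whole ball.

For property 3, fix an admissible pair $t,t'$. Since $t+t'\perp t-t'$, the vector $w=U(t-t')/2$ is independent of $x'=x+U(t+t')/2$. Given $x'$, the function $w\mapsto z_j(x'+w)-z_j(x'-w)$ is odd and $2K^L$-Lipschitz. Its mean is therefore zero, and its absolute value exceeds $\delta/8$ with probability at most

$$2\exp\big(-\Lambda_0^2/(128K^{2L})\big)\le N^{-A-1}.$$

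Take a union bound over $j$ and over an $N^{-3}$-net of the admissible pairs, of size $CN^{6k}$. Then use property 1.

*Step 2: cutting a ray.* Assume properties 1–3. For a unit vector $e$, put $f_j(\tau)=z_j(x+\tau Ue)$ on $[0,1]$.

Start at $\tau_0=0$. Given $\tau_i$, consider the neurons with $|f_j(\tau_i)|>\delta$. Let $\tau_{i+1}$ be the first time by which $M$ of them have reached $|f_j|\le\delta/2$ since $\tau_i$. If there is no such time, the last interval is $[\tau_i,1]$. By property 2, on each $[\tau_i,\tau_{i+1})$ and on the last interval, all but $2M$ neurons satisfy $|f_j|>\delta/2$ throughout.

Each completed step contributes at least $M\delta/2$ to the left side of

$$\int_0^1\sum_j\mathbf 1_{\{|f_j|\le\delta\}}|f_j'|\le\int_0^1\sum_j\mathbf 1_{\{|f_j|\le\delta\}}\big(1+|f_j'|^3\big)\le M+\delta\Lambda N .$$

The last inequality uses property 2, Lemma 8(c), (3), (4) and $|W_1Ue|\le\Lambda_0\sqrt N$. So the number of intervals is at most $1+2/\delta+2\Lambda N/M\le\Lambda N/r$.

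*Step 3: counting.* Choose a $(\delta/\Lambda_0)$-net of the unit sphere of $\mathbb R^k$ with at most $C(\Lambda_0/\delta)^{k-1}$ points. For each net point $e$ and each interval $I$ of its ray, form the sector

$$\{\tau e':\ \tau\in I,\ |e'|=1,\ |e'-e|\le\delta/\Lambda_0\}.$$

These sectors cover the unit ball, and there are at most $\Lambda(N/r)^k$ of them. By property 3, all but $2M$ neurons keep their state on each sector. By crude counting, the number of regions is at most

$$\Lambda(N/r)^k(2M+1)^{kL}\le\Lambda N^{k+\epsilon/2}r^{k(L-1)}\le CK^CN^{k+\epsilon}r^{k(L-1)} .$$

On the exceptional event there are at most $(N+1)^{kL}$ regions. This contributes at most $C+CN^{k(L+3)+1}\eta$ to the expectation, which proves the bound on $\mathbf R_k$.

For $\mathbf{LC}$, take $k=1$ and replace the ray by a random arc with $y\sim\mu$ and $\sigma=1$. Concentration gives $|W_1\xi|,|W_1\xi'|\le\Lambda\sqrt N$, and every point of the arc has law $p_1$. So properties 1 and 2 hold along the arc, and Step 2 applies unchanged. The arc has at most $\Lambda(N/r)(4M+1)^L$ pieces, and at most $(2N+1)^L$ on the exceptional event. Formula (2) with $q=0$ finishes the proof. ∎

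### A.5 Proof of Theorem 5

In this section, constants depend on the fixed quantities of Theorem 5, and $n$ is large. Choose $K_0=K_0(\kappa,A)\ge1$ such that $\mathbb P(\|G_l\|>K_0)\le e^{-(A+1)n}$. Put $K=K_0+1+\rho$. When all $\|G_l\|\le K_0$ and $c\le1$, every network in $\Theta(G;\rho,c)$ has $\|W_l\|\le K$.

For a neuron $j$ in layer $l$, let $v_j$ be the corresponding row of $G_l\cdots G_1$, so that $|v_j|\le K^L$. Let $a_i(x)$ be the fraction of active neurons in layer $i$. The next lemma says that most neurons increase in their own direction $v_j$.

**Lemma 12.** *For every $\omega>0$ there are $c\in(0,1]$ and $r$ such that the following holds with probability at least $1-e^{-An}$. All $\|G_l\|\le K_0$, and for every $\theta\in\Theta(G;\rho,c)$ and every $x$, all but $r$ neurons satisfy*

$$\langle\nabla z_j(x),v_j\rangle\ge2^l\prod_{i<l}a_i(x)-\omega,$$

*where $l$ is the layer of $j$.*

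*Proof.* Fix diagonal $0/1$ matrices $D_1,\dots,D_{L-1}$, with $a_i=\operatorname{tr}D_i/n$. Put $H_0=D_0=I_d$ and

$$H_l=G_lD_{l-1}H_{l-1}G_l^\top=(G_lD_{l-1}\cdots D_1G_1)(G_l\cdots G_1)^\top .$$

Condition on $G_1,\dots,G_{l-1}$, with norms at most $K_0$. The diagonal entries of $H_l$ are then independent. Their mean is $2$ for $l=1$ and $\frac2n\operatorname{tr}(D_{l-1}H_{l-1})$ for $l>1$.

By Hanson–Wright and $d\ge n/\kappa$, each entry deviates from its mean by more than $\omega'=2^{-L-2}\omega$ with probability at most $2e^{-c'n}$. The probability that at least $r_0$ entries do so is at most $(2ne^{-c'n})^{r_0}$. For a large constant $r_0$, this is below $e^{-(A+1)n}$ even after a union bound over $l$ and the at most $2^{nL}$ choices of the $D_i$.

On the resulting event, all but $r_0$ diagonal entries of $H_l$ lie within $e_l$ of $2^l\prod_{i<l}a_i$. Here $e_1=\omega'$ and $e_l=\omega'+2e_{l-1}+O(r_0/n)$, so $e_l\le\omega/2$ for large $n$.

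Now take $D_i=D_i(x)$. Telescoping gives

$$W_lD_{l-1}\cdots D_1W_1-G_lD_{l-1}\cdots D_1G_1=E+F,\qquad\|E\|\le LK^Lc,\quad\|F\|_F\le LK^L\rho .$$

For small $c$, every row of $E$ has norm at most $\omega/(4K^L)$. The same holds for all but a constant number of rows of $F$. Pairing these rows with $v_j$ proves the lemma. ∎

The lemma is useful only if a constant fraction of each layer is active. We now show this for typical inputs.

By linearity in $\mu$, it suffices to treat $\mu=\delta_y$ with $|W_1y|\le B\sqrt n$. Let $x\sim\mathcal N(y,\sigma^2I)$ with $\sigma\in[s,2s]$. Since $\|W_1\|_F^2\le K^2n$, we have $\mathbb E|\mathbf z_l(x)|^2\le B_1^2n$ for all $l$, with $B_1=B_1(K,L,B,\rho,s)$. Define recursively

$$\chi_l=2^{l-1}\prod_{i<l}\alpha_i,\qquad T_l=\frac{4B_1+3}{\chi_l},\qquad\alpha_l=\frac1{16}\exp\big(-T_l^2K^{2L}/s^2\big).$$

These numbers do not depend on $c$ or $r$. Apply Lemma 12 with $\omega=\min_l\chi_l$, and fix $G$ in its event and $\theta\in\Theta(G;\rho,c)$.

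Call a neuron $j$ of layer $l$ *regular at $x$* if $\langle\nabla z_j(x),v_j\rangle\ge\chi_l$. This depends only on the pattern of the earlier layers. Lemma 12 gives

$$a_i(x)\ge\alpha_i\text{ for all }i<l\quad\Longrightarrow\quad\text{at most $r$ neurons of layer $l$ are irregular at $x$}.\tag{5}$$

**Lemma 13.** *For each $l$, with probability at least $1-e^{-c'n}$ over $x$, at least $\alpha_ln$ neurons of layer $l$ have $z_j(x)>1$.*

*Proof.* Cauchy–Schwarz, applied to the Gaussian likelihood ratio, gives

$$\mathbb P(x+w\in\mathcal E)^2\le e^{|w|^2/s^2}\,\mathbb P(x\in\mathcal E)\tag{6}$$

for every vector $w$ and Borel set $\mathcal E$.

Suppose the lemma holds for the layers before $l$. Let $q_j$ be the probability that $j$ is irregular at $x$. By (5), the average of $q_j$ over layer $l$ is $O(1/n)$. So at least $n/2$ neurons have both $q_j=O(1/n)$ and $\mathbb Ez_j(x)^2\le4B_1^2$. Fix one of them.

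Integrating the derivative of $z_j$ along $v_j$ gives

$$z_j(x+T_lv_j)\ge z_j(x)+\chi_lT_l-(\chi_l+K^{2L})\,\big|\{t\in[0,T_l]:j\text{ is irregular at }x+tv_j\}\big| .$$

By (6), the subtracted term has expectation $O(\sqrt{q_j})=o(1)$. It is thus at most $1$ with probability at least $3/4$. By Chebyshev's inequality, $z_j(x)\ge-4B_1$ with probability at least $3/4$. Hence $\mathbb P(z_j(x+T_lv_j)\ge2)\ge\frac12$, and (6) gives $\mathbb P(z_j(x)\ge2)\ge4\alpha_l$.

The function $\sum_{j\in\text{layer }l}\min\{1,\phi(z_j(x)-1)\}$ therefore has mean at least $2\alpha_ln$. It is $\sqrt nK^L$-Lipschitz, so it is at least $\alpha_ln$ with probability at least $1-e^{-c'n}$. ∎

**Upper bound on $\mathbf R_k$.** A regular neuron has $|\nabla z_j|\ge\omega/K^L$. By (5) and Lemma 13, Theorem 4 applies with $\max(K,K^L/\omega)$ in place of $K$, with $Lr$ in place of $r$, and with $\eta=Le^{-c'n}$. This gives $\mathbf R_k\le CN^{k+\epsilon}$.

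**Upper bound on $\mathbf{LC}$.** Write $\operatorname{Area}(\Sigma)=\int_\Sigma p_s\,d\mathrm{vol}_{d-1}$ and $S_l=\sum_{j\in\text{layer }l}\operatorname{Area}(Z_j)$.

On $Z_j$, the unit normal pointing to the active side is $\nu=\nabla z_j/|\nabla z_j|$. The divergence theorem on the polyhedral set $\{z_j>0\}$ gives

$$\int_{Z_j}\langle\nu,v_j\rangle\,p_s\,d\mathrm{vol}_{d-1}=-\int_{\{z_j>0\}}\langle\nabla p_s,v_j\rangle\,dx\le K^L/s .$$

Let $Z_j'$ be the part of $Z_j$ where $j$ is irregular on the active side. We have $\langle\nu,v_j\rangle\ge\omega/K^L$ outside $Z_j'$, and $\langle\nu,v_j\rangle\ge-K^L$ on it. Hence

$$\operatorname{Area}(Z_j)\le C\big(1+\operatorname{Area}(Z_j')\big).\tag{7}$$

Take a random arc with center $y$ and scale $s$. Except with exponentially small probability, $z\circ\gamma$ is $C\sqrt n$-Lipschitz and the conclusion of Lemma 13 holds for all layers at $n$ equally spaced points. In that case $a_i\ge\alpha_i$ along the whole arc, for every $i$.

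The layers before $l$ cut the arc into $P$ pieces, and (2) gives $\mathbb EP\le1+C\sum_{i<l}S_i$. For $j$ in layer $l$, assign each crossing of $Z_j'$ to the piece on its active side. By (5), at most $r$ neurons of layer $l$ are irregular on a given piece. Each of them is assigned at most two crossings there.

So there are at most $2rP$ such crossings. On the exceptional event there are at most $2n(2N+1)^L$. By (2),

$$\sum_{j\in\text{layer }l}\operatorname{Area}(Z_j')\le C\Big(1+\sum_{i<l}S_i\Big).$$

Together with (7), this gives $S_l\le C(n+\sum_{i<l}S_i)$. Therefore $\mathbf{LC}\le\sum_lS_l\le CN$.

**Lower bounds.** Let $w_j$ be the rows of $W_1$. Since $\chi_1=1$ and $|\mathbf z_1(y)|\le(B+\rho)\sqrt n$, at least $n/2$ first-layer neurons have $|w_j|\ge1/K$ and $|z_j(y)|\le2(B+\rho)$. We use only these neurons.

If $\Pi$ is an orthogonal projection of rank at most $k$, then $\sum_j|\Pi w_j|^2\le kK^2$. So only $O(1)$ of our rows lie within distance $1/(2K)$ of any given subspace of dimension at most $k$.

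In particular, our neurons define at least $c'n$ distinct hyperplanes. Each lies at bounded distance from $y$, so its area is bounded below. This gives $\mathbf{LC}\ge cN$.

Choosing rows one at a time, we also find $c'n^k$ sets $J$ of $k$ neurons in which each row is at distance at least $1/(2K)$ from the span of the previous ones. For such a set, let $W_J$ be the matrix of its rows. The Gaussian pair $(z_J(x),W_JU)$ has bounded mean, and its covariance is bounded above and below. So with probability bounded below, the $k$ hyperplanes meet the slice in a single common point with $|t|<1$.

Almost surely, any further hyperplane through this point has its normal in the row space of $W_J$. Thus each point comes from $O(1)$ sets $J$, and the expected number of distinct points is at least $c''n^k$.

Fix a generic linear functional on $\mathbb R^k$. Each of these points is its unique minimizer on the closure of some cell of the first-layer arrangement. These cells are distinct and meet the unit ball. Hence $\mathbf R_k\ge cN^k$. ∎

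### A.6 Proof of Corollary 6

Since $d\le\kappa n$ and $\|W_1\|$ is bounded, the support condition of Theorem 5 holds with a larger $B$.

(a) By Cauchy–Schwarz, $|\theta_t-\theta_0|^2\le t\int_0^t|\dot\theta|^2\le t\,\mathcal L(\theta_0)\le T$. Take $\rho=\sqrt T$.

(b) Let $u_t=\prod_{i<t}(1-\lambda h_i)\ge e^{-2\lambda T}$. Then $|\theta_t-u_t\theta_0|\le T$. Replacing $(W_l,b_l)$ by $(W_l/u_t,\ b_l/u_t^l)$ leaves all patterns unchanged. The new parameters lie in $\Theta(G;Te^{2\lambda TL},0)$.

(c) Let $\pi$ be the invariant law and $P_t$ the law of $\theta_t$. Since $0\le\mathcal L\le1$, we have $P_0\le e^{\beta n}\pi\le e^{2\beta n}P_0$. The transition kernel preserves the first inequality, so $P_t\le e^{2\beta n}P_0$.

Take $A=2\beta+2$, and take $\rho$ so large that $P_0(\max_l|b_l|>\rho\sqrt n)\le e^{-An}$. Theorem 5, with $G=W$, shows that (1) fails with $P_0$-probability at most $2e^{-An}$. It therefore fails with $P_t$-probability at most $2e^{-2n}\le e^{-n}$. ∎

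### A.7 Proof of Proposition 7

We use the sawtooth construction of Montúfar et al. (2014) and Telgarsky (2016). Let $y_0=x\in\mathbb R$, and let layer $l$ have the neurons $\phi(y_{l-1}-i/m)$ for $0\le i<m$. Let $y_l$ be the linear combination of them that maps each interval $[i/m,(i+1)/m]$ affinely onto $[0,1]$. This network has $m^L$ regions in $[0,1]$.

Multiplying a neuron by a positive number, and dividing its outgoing weights by that number, does not change the regions.

(a) Run $k$ copies with $m=\lfloor N/(kL)\rfloor$ on the first $k$ coordinates, and rescale the layers to have norm at most one. With probability at least $c(k)$, the projection of the slice to these coordinates contains $[0,1]^k$. The slice then meets $m^{kL}$ regions.

(b) Let $d=1$, $y_0=x$ and $y_l=\phi(y_{l-1})+\phi(-y_{l-1})-2^{-l}$. The weight matrices have norm at most $2$, and all pre-activations have slope $\pm1$ almost everywhere. There are $2^L$ regions in $[-1,1]$, and the slice contains this interval with positive probability.

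(c) Let $m=\lfloor\rho\sqrt n/4\rfloor$. Select $m$ first-layer neurons with positive weights, and the first $m$ neurons of each later layer. With probability tending to one this is possible, and the $m\times m$ blocks of $G_2,\dots,G_L$ between selected neurons have Frobenius norm at most $\rho/2$.

Rescale the sawtooth so that its first-layer weights are the selected ones and its later weight matrices have Frobenius norm at most $\rho/2$. Put these matrices in place of the blocks. Multiply the sawtooth biases by a small $\tau>0$, which moves its $m^L$ regions into $[0,\tau]$.

Give every other neuron the bias $-\rho/2$. For small $\tau$, those neurons are inactive on $[0,\tau]$ and the network lies in $\Theta(G;\rho,0)$. The slice contains $[0,1]$ with positive probability, so $\mathbf R_1\ge c\,m^L$. ∎
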